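# Lower bounds for optimal dichotomous search without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An object lies in one of $N$ ordered locations and is to be found, at minimum expected cost, by queries answered "left" or "right". Under submodularity and convexity assumptions, a monotonicity theorem of Hassin and Henig saves a factor $N$ in computing an optimal policy. We prove lower bounds for two basic models outside these assumptions, both with a uniform prior.

If the price of a query depends on its position, then no linear program and no pure $(\min,+)$ dynamic program of size $O(N^{3-\varepsilon})$ computes the optimal cost, even when all prices are nearly equal. If each location has its own increasing concave cost as a function of the number of queries, the same holds for size $O(N^{4-\varepsilon})$. These bounds are unconditional and match the exponents of the standard recursions. For general algorithms we give reductions from the minimum weight clique problem. Under the combinatorial clique hypothesis, the exponents 3 and 4 are also optimal for combinatorial algorithms, the latter when the costs need not be monotone.

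*Keywords.* Dichotomous search, dynamic programming, extended formulations, fine-grained complexity.

## 1. Introduction

An object lies at location $i\in\{1,\dots,N\}$ with probability $p_i$. A query at the point $k\in\{1,\dots,N-1\}$ tells whether $i\le k$. A search *policy* is a binary tree whose leaves are the locations in their natural order, and in which each point is queried at exactly one inner node. We seek a policy of minimum expected cost.

For a fixed price per query, the $O(N^3)$ recursion of Gilbert and Moore [8] was improved to $O(N^2)$ by Knuth [12] and to $O(N\log N)$ by Hu and Tucker [10]. Hassin and Henig [9] extended Knuth's method to a broad class of costs. Under their assumptions the work drops from $O(N^4)$ to $O(N^3)$, and from $O(N^3)$ to $O(N^2)$ when the number of past queries need not be remembered.

Two natural problems have resisted such a saving. One is search with position-dependent prices, studied by Knight [11], Navarro et al. [16] and Laber et al. [13], whose exact recursion is cubic. The other is search with general costs for the number of queries, studied by Fujiwara and Jacobs [7], whose recursion is quartic. For neither problem do we know of an earlier lower bound exceeding the length of the input by a polynomial factor.

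We show that the first problem contains the minimum weight clique problem on $3r$ vertices, and the second the one on $4r$ vertices, with $N=O(n^{r+2})$ for a graph of order $n$. This determines the exponents of both problems for linear programs and pure dynamic programs, and gives conditional bounds for other algorithms. Section 2 states the main theorem and derives these consequences. Section 3 relates them to the models in the literature, and corrects the treatment of position-dependent prices in [9]. Section 4 proves the main theorem.

## 2. Complexity of the solution

The model of [9] has a cost for placing each query, and a cost $C_{li}$ for finding the object at $i$ after $l$ queries. Its principal assumptions are that the query cost, multiplied by the probability of the current interval, is submodular, and that $C_{li}$ is convex in $l$. We drop each of these in turn.

The prior is uniform unless stated otherwise, and expected costs are multiplied by $N$. For a policy $T$, let $l_i(T)$ be the depth of location $i$, and let $s_k(T)$ be the number of locations below the node that queries $k$. We consider three models.

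- **Model P.** A query at $k$ has price $c_k$, so $T$ costs $\sum_k c_ks_k(T)$. The prices are positive and $\max c_k/\min c_k<1+1/N$.
- **Model C($L$).** At most $L$ queries are allowed, and $T$ costs $\sum_i C_{l_i(T),i}$. For each $i$, the sequence $C_{1i},\dots,C_{Li}$ is positive, strictly increasing and strictly concave. The limit $L=N-1$ is no restriction.
- **Model U.** The cost is as in C($N-1$), but the table $C$ is arbitrary.

The conditions on the costs only strengthen the lower bounds. In each model the cost of $T$ is a scalar product $c\cdot a(T)$, where the *admissible* vectors $c$ form an open set. Let $F(c)=\min_T c\cdot a(T)$.

Write $(i,j)$ for the interval $\{i+1,\dots,j\}$. Model P is solved in $O(N^3)$ steps by

$$G(i-1,i)=0,\qquad G(i,j)=\min_{i<k<j}\{c_k(j-i)+G(i,k)+G(k,j)\}.\tag{1}$$

The other models are solved in $O(N^3L)$ steps, with infeasible states omitted, by

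$$G^l(i-1,i)=C_{li},\qquad G^l(i,j)=\min_{i<k<j}\{G^{l+1}(i,k)+G^{l+1}(k,j)\}.\tag{2}$$

**Definition 2.1.** Fix a model and $N$.

A *linear program of size $J$* consists of a polyhedron $P$ and a linear map $\pi$, both independent of $c$, such that $F(c)=\min_{z\in P}c\cdot\pi(z)$ for every admissible $c$. Here $P$ has $J$ inequalities and any number of variables and equations.

A *pure dynamic program of size $J$* is a fixed sequence of $J$ steps whose last value is $F(c)$ for every admissible $c$. A step evaluates a linear form in $c$, a nonnegative combination of two earlier values, or the minimum of two earlier values.

Recursions (1) and (2) are pure. In general, the states of a pure program need not be intervals. The next fact is standard (see Martin et al. [15]).

**Lemma 2.2.** *A pure dynamic program of size $J$ yields a linear program of size at most $2J$.*

**Proof.** Give each step a variable. Bound it from above by the step's linear form, by its combination of earlier variables, or by each of the two arguments of its minimum. The maximum of the last variable is the value computed. The vector $c$ appears only on the right-hand sides. Hence the dual program has a feasible set independent of $c$ and an objective linear in $c$. Its only inequalities are at most $2J$ sign constraints. □

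Let $[n]=\{0,\dots,n-1\}$. A *weighting* of $[n]^q$ is a function

$$w(x)=\sum_{1\le i<j\le q}w_{ij}(x_i,x_j)$$

with integer-valued $w_{ij}$. We write $W\ge1$ for a bound on $|w_{ij}|$. Minimizing $w$ is the *minimum weight $q$-clique problem*.

**Definition 2.3.** An *embedding* of $[n]^q$ in a model is a family of policies $T_x$, $x\in[n]^q$, on the same $N$ locations, with the following property. For every weighting $w$ there are an admissible vector $c(w)$ and numbers $\alpha>0$ and $\beta$ such that

$$c(w)\cdot a(T_x)=\alpha w(x)+\beta\quad\text{for all }x,\qquad F(c(w))=\alpha\min_xw(x)+\beta .$$

The following is our main theorem. It is proved in Section 4.

**Theorem 2.4.** *Fix $r\ge1$. For every $n\ge2$ there are embeddings, each with $n\le N=O(n^{r+2})$, of*

(a) *$[n]^{3r}$ in Model P;*

(b) *$[n]^{4r}$ in Model U;*

(c) *$[n]^{3r}$ in Model C($\lceil K\log_2N\rceil$), where $K$ depends only on $r$;*

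(d) *$[n]^{4r}$ in Model C($N-1$).*

*In (a)–(c), the numbers $\alpha$, $\beta$ and the entries of $c(w)$ are integers of absolute value at most $WN^{O(1)}$. They can be computed in a number of arithmetic operations linear in the length of $c(w)$. Implied constants depend on $r$.*

Its first consequence needs no complexity assumption. The proof combines Yannakakis's factorization [22], the matrix used by Fiorini et al. [6], and a sunflower argument in the spirit of Razborov [18].

**Theorem 2.5.** *Let $\varepsilon>0$. There is no family of linear programs, or of pure dynamic programs,*

(i) *of size $O(N^{3-\varepsilon})$ for Model P;*

(ii) *of size $O(N^{4-\varepsilon})$ for Model C($N-1$) or Model U;*

(iii) *of size $O(N^{3-\varepsilon})$ for Model C($\lceil K\log_2N\rceil$), for a suitable $K=K(\varepsilon)$.*

**Proof.** Suppose that $[n]^q$ is embedded in a model that has a linear program $(P,\pi)$ of size $J$. We show that, for fixed $q$,

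$$J=\Omega(n^q/\log^qn).\tag{3}$$

The theorem then follows from Lemma 2.2 and Theorem 2.4 by taking $r$ large.

First, $a(T_x)\in\pi(P)$ for every $x$. Otherwise some vector $e$ satisfies $e\cdot a(T_x)<\inf_{z\in P}e\cdot\pi(z)$. Let $c^0$ be the cost vector of the zero weighting, for which $T_x$ is optimal. For small $\delta>0$ the vector $c^0+\delta e$ is admissible, and the value of the program at this vector exceeds the cost of $T_x$. This is impossible. We may therefore fix $z_x\in P$ with $\pi(z_x)=a(T_x)$. Let $\sigma_j(x)\ge0$ be the slack of the $j$th inequality at $z_x$.

Regard $x$ as a $q$-element subset of $V=\{1,\dots,q\}\times[n]$. For $S\subseteq V$, the function $w_S(x)=(|x\cap S|-1)^2$ is a weighting. Call $S$ *good* if $\min w_S=0$. For good $S$, duality gives multipliers $\rho_j(S)\ge0$ such that

$$\alpha\,(|x\cap S|-1)^2=c(w_S)\cdot\pi(z_x)-F(c(w_S))=\sum_{j=1}^J\rho_j(S)\sigma_j(x)\quad\text{for all }x.\tag{4}$$

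Let $X_j=\{x:\sigma_j(x)>0\}$ and $Y_j=\{S\text{ good}:\rho_j(S)>0\}$. By (4), no pair in $X_j\times Y_j$ has $|x\cap S|=1$. If $S$ is nonempty and disjoint from $x$, then changing one coordinate of $x$ shows that $S$ is good. By (4), such a pair $(x,S)$ lies in some $X_j\times Y_j$.

Choose $S\subseteq V$ uniformly at random. It is nonempty and disjoint from a given $x$ with probability at least $2^{-q-1}$. Thus every $x$ has an index $j$ with $x\in X_j$ and

$$\Pr[S\in Y_j,\ S\cap x=\emptyset]\ge2^{-q-1}/J.\tag{5}$$

Some index $j$ serves at least $n^q/J$ of the sets $x$.

Put $p=\lfloor2^q\ln(2^{q+1}J)\rfloor+1$, and suppose that $n^q/J>q!\,(p-1)^q$. By the sunflower lemma [5], any family of more than $q!\,(p-1)^q$ sets of size $q$ contains $p$ sets consisting of a common core and pairwise disjoint nonempty petals. Take such sets $x^1,\dots,x^p$, all served by $j$.

A set $S\in Y_j$ that is disjoint from $x^1$ avoids the core. It therefore meets no petal in exactly one element. Since the petals are disjoint, this has probability at most $(1-2^{-q})^p<2^{-q-1}/J$, contrary to (5). Hence

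$$n^q\le J\,q!\,\bigl(2^q\ln(2^{q+1}J)\bigr)^q,$$

which implies (3). □

The *extension complexity* of a polytope is the least number of inequalities of a polyhedron that projects onto it.

**Corollary 2.6.** *The convex hull of the vectors $a(T)$ has extension complexity $N^{3-o(1)}$ in Model P and $N^{4-o(1)}$ in Model U.*

**Proof.** Recursions (1) and (2) are valid for all real costs, so Lemma 2.2 gives the upper bounds. The policies whose first query is at $N-1$ span a face that projects onto the polytope for $N-1$ locations. The extension complexity is therefore nondecreasing in $N$. Apply (3) with $n=\Theta(N^{1/(r+2)})$, for each fixed $r$. □

Knuth's method chooses which terms to evaluate according to the data, so Theorem 2.5 does not cover it. The next theorem covers all algorithms. We use a RAM with words of logarithmic length, and all costs and weights are polynomially bounded integers.

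The *clique hypothesis* states that for no fixed $q$ and $\varepsilon>0$ can a $q$-clique in an $n$-vertex graph be detected in time $O(n^{\omega q/3-\varepsilon})$, where $\omega$ is the exponent of matrix multiplication. The *combinatorial clique hypothesis* excludes time $O(n^{q-\varepsilon})$ for combinatorial algorithms, in the customary informal sense of algorithms that avoid fast matrix multiplication (see Abboud et al. [1]).

**Theorem 2.7.** *Suppose that $F(c)$ can be computed in time $O(N^\theta)$.*

(i) *If this holds in Model P, or in Model C($\lceil K\log_2N\rceil$) for every fixed $K$, and $\theta>1$, then minimum weight $3r$-clique is solvable in time $O(n^{\theta(r+2)})$ for every $r$. Under the clique hypothesis, $\theta\ge\omega$. For a combinatorial algorithm, under the combinatorial hypothesis, $\theta\ge3$.*

(ii) *If this holds in Model U and $\theta\ge2$, then minimum weight $4r$-clique is solvable in time $O(n^{\theta(r+2)})$ for every $r$. The corresponding conditional bounds are $\theta\ge4\omega/3$ and $\theta\ge4$.*

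**Proof.** Construct $c(w)$ by Theorem 2.4 and return $(F(c(w))-\beta)/\alpha$. To detect a clique, let $w_{ij}$ be 0 on pairs of adjacent vertices and 1 on all other pairs. The bounds on $\theta$ follow by letting $r$ grow. □

**Remark 2.8.** The exponents 3 and 4 are not claimed for unrestricted algorithms. Alman and Vassilevska Williams [3] compute $(\min,+)$ matrix products with polynomially bounded entries in time $O(N^{2.9995})$ by algebraic methods. Each level of (2) is such a product, and (1) has the form handled by Valiant's scheme [19].

## 3. Applications

We now describe what these results say about problems studied elsewhere.

**Position-dependent query costs** (Wachs [20], Hassin and Henig [9]). Section 3 of [9] lists this model among the applications of the monotonicity theorem. The argument assumes that the query cost, *after* multiplication by the probability of the interval, depends only on the position $k$ and the number of the query. A price $c_k$ gives instead $c_k(p_{i+1}+\dots+p_j)$. For this cost the conclusion can fail.

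**Example 3.1.** Let $p$ be proportional to $(1,1,5,2)$ and let $c=(1,4,4)$. On $\{1,2,3\}$, first queries at 1 and 2 give unnormalized costs 31 and 30. On $\{1,2,3,4\}$, first queries at 1, 2 and 3 give 65, 66 and 66. Extending the interval to the right moves the optimal query to the left.

Theorem 2.7 shows what any repair would entail. An $O(N^2)$ algorithm, even for a uniform prior and nearly equal prices, would solve minimum weight $q$-clique in time $O(n^{2q/3+4})$ for every $q$ divisible by 3.

**Binary search with nonuniform access costs** (Knight [11], Navarro et al. [16], Laber et al. [13]). Here a query may also report equality. With $N-1$ equally likely keys the total cost is $\sum_kc_k(s_k(T)-1)$, which differs from that of Model P by a term independent of $T$. Our bounds therefore apply to this problem. They also apply when the price may depend on the previous query, as in the $O(N^3)$ algorithm of [16].

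**General costs for the number of queries** (Fujiwara and Jacobs [7]). The $O(N^4)$ recursion of [7,9] has the best possible exponent among pure dynamic programs. This remains true for increasing concave costs.

**Restricted number of queries** (Wessner [21], Larmore and Przytycka [14]). With a limit $L=O(\log N)$, linear costs can be handled in time $O(N\log^2N)$ [14], and nondecreasing convex costs in time $O(N^2\log N)$ by the method of [9]. For increasing concave costs and a sufficiently large logarithmic limit, Theorems 2.5(iii) and 2.7(i) apply instead.

**Polygon triangulation** (Alman et al. [2]). Recursion (1) finds a minimum weight triangulation with triangle weights $c_k(j-i)$. This tensor has rank at most two and slice rank one. The conditional cubic bounds of [2] require rank $2^{O(\log^*N)}$ or slice rank three. Our bounds, under the assumptions stated in Section 2, hold already at rank two and slice rank one.

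**Hierarchical clustering** (Dasgupta [4]). The sum $\sum_kc_ks_k(T)$ is Dasgupta's cost for clustering a path with edge weights $c_k$ into nested intervals. The bounds for Model P thus hold for this clustering problem.

We prove no lower bound for the travel costs or the deviation-dependent costs of [9].

## 4. Proof of the main theorem

We first express the clique problem by local conditions on a triangulated polygon of constant size. We then enforce these conditions in each model. Dividing a clique into groups of $r$ vertices goes back to Nešetřil and Poljak [17]. The selection of one block from each of several lists, used in case (b), resembles the reductions of [1] to parsing.

We use the following device twice. If integer-valued functions $\Phi_1,\dots,\Phi_p$ are bounded in absolute value by $Y\ge1$, then their *lexicographic sum* $\sum_j(4Y)^{p-j}\Phi_j$ orders points in the same way as the lexicographic order of $(\Phi_1,\dots,\Phi_p)$.

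A *skeleton* is built from two *end* vertices, joined by an *open* edge, by repeated insertions. To *insert* a vertex $v$ on an open edge $(v^-,v^+)$, place $v$ between its endpoints, declare the edge closed, and give it the open edges $(v^-,v)$ and $(v,v^+)$ as children. The edges thus form a binary tree whose leaves are the open edges.

A *ladder* on an open edge $(u_0,v_0)$ is built as follows. For $j=1,\dots,2r$, insert $v_j$ on $(u_{j-1},v_{j-1})$ and then insert $u_j$ on $(u_{j-1},v_j)$. The *rail edges* $(u_{j-1},u_j)$ and $(v_j,v_{j-1})$ remain open, as does the *last edge* $(u_{2r},v_{2r})$.

Our skeleton $\Sigma$ is built in three steps:

1. Insert $o_1$ on the initial edge, and insert $o_3$ between $o_1$ and the right end.
2. Build a ladder on $(o_1,o_3)$, and insert $o_2$ on its last edge.
3. Build a ladder on each of the two edges at $o_2$.

The rail edges form three disjoint paths, through $o_1$, $o_2$ and $o_3$, which cover the inner vertices. Each pair of these paths is joined by exactly one ladder.

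The *label* of an inner vertex $v$ consists of a *content* $\gamma_v\in[n]^r$ and a *tag* $\tau_v\in[n]$. The tag is fixed at 0 unless $v$ is one of the vertices $v_{2t-1}$ of a ladder. Each end has a single dummy label. A labeling is *consistent* if:

(L1) the two endpoints of every rail edge have the same content;

(L2) in every ladder and for $t=1,\dots,r$, the tag of $v_{2t-1}$ equals the $t$th coordinate of the content of $u_{2t-1}$.

Each of these conditions concerns the two endpoints of one edge.

**Lemma 4.1.** *Consistent labelings correspond bijectively to the points $x=(\gamma_{o_1},\gamma_{o_2},\gamma_{o_3})$ of $[n]^{3r}$. For every weighting $w$ there are functions $w_v$ of the label of $v$, with $|w_v|=O(W)$, whose sum on the labeling of $x$ is $w(x)$.*

**Proof.** Given $x$, condition (L1) determines the contents and (L2) determines the tags. Divide the coordinates of $x$ into its three groups. Assign the terms $w_{ij}$ within group $g$ to $o_g$. In the ladder joining two groups, the label of $v_{2t-1}$ holds the $t$th coordinate of the left group and all coordinates of the right group. Assign to it the $r$ terms between them. □

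Next we describe the objectives that prices can express. Give each inner vertex $v$ of a skeleton a variable $\xi_v$, ranging over a nonempty set $X_v$ of integers of absolute value less than an integer $R$. Put $\xi=0$ at both ends. A *price form* is a function

$$\Phi(\xi)=\sum_v\bigl[y_v(\xi_v)(\xi_{v^+}-\xi_{v^-})+\varphi_v(\xi_v)\bigr],\tag{6}$$

where $y_v$ and $\varphi_v$ are arbitrary integer-valued functions. Integer combinations of price forms are price forms.

**Lemma 4.2.** *For a fixed skeleton and given sets $X_v$, there are policies $T(\xi)$ on $N=\Theta(R)$ locations with the following property. For every price form with $|y_v|,|\varphi_v|\le Y$, where $Y\ge1$, there are integer prices $c$ admissible in Model P, and integers $\alpha>0$ and $\beta$, such that*

$$c\cdot a(T(\xi))=\alpha\Phi(\xi)+\beta,\qquad F(c)=\alpha\min\Phi+\beta .$$

*These numbers are bounded by $YN^{O(1)}$ and can be computed in $O(N)$ operations.*

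**Proof.** By inserting vertices with $X_v=\{0\}$ and $y_v=\varphi_v=0$, make the tree of edges complete. Number the vertices $0,\dots,m$ from left to right. Then $m$ is a power of 2 and $v^\pm=v\pm\lambda(v)$, where $\lambda(t)$ denotes the largest power of 2 dividing $t$.

Let $B$ be the least power of 2 with $B\ge8mR$, and put

$$Q=8B,\qquad 2^H=mQ,\qquad N=3\cdot2^H.$$

For $v=1,\dots,m$, *zone* $v$ consists of the $24R$ locations following the point $3(vQ-3B)$. The locations outside the zones are partitioned into *triples* $\{3i+1,3i+2,3i+3\}$. We call the points $3i+1$ and $3i+2$ of a triple *interior*.

*Step 1: Regular policies.* The sum $\sum_ks_k(T)$ is the total depth of the leaves. It is minimal exactly when these depths differ by at most one, that is, when they all equal $H+1$ or $H+2$. In such a policy the $2^H$ nodes of depth $H$ divide the locations into *cells* of size 2, 3 or 4.

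Of the two queries at the interior points of a triple, one is an ancestor of the other. Hence $s_{3i+1}+s_{3i+2}\ge5$, with equality exactly when the triple is the leaf set of a subtree. If all depths are $H+1$ or $H+2$, this subtree is rooted at depth $H$.

Call $T$ *regular* if all depths are $H+1$ or $H+2$ and every triple is a cell. The regular policies are precisely those that attain all the lower bounds just described.

*Step 2: Offsets.* In a regular policy, zone $v$ is a union of $n_v$ cells, where $6R\le n_v\le12R$. Define the *offsets*

$$\xi_v=\sum_{u=1}^v(8R-n_u).$$

Then $\xi_0=0$ and $|\xi_v|\le4mR\le B/2$. Also $\xi_m=0$, because there are $N/3$ cells in all.

Conversely, given $\xi\in\prod X_v$, put $n_v=8R-\xi_v+\xi_{v-1}$. This lies between $6R$ and $10R$, so zone $v$ can be cut into $n_v$ cells. Fix one resulting regular policy as $T(\xi)$.

In any regular policy, let $k_t$ be the point with $t$ cells to its left, with $k_0=0$ and $k_{2^H}=N$. The tree is complete down to depth $H$, so

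$$s_{k_t}=k_{t+\lambda(t)}-k_{t-\lambda(t)}.\tag{7}$$

No zone meets the stretch between the points $3(vQ-2B)$ and $3(vQ+5B)$. Therefore, for $0\le t\le2^H$,

$$k_t=3(t+\xi_v)\qquad\text{whenever }\ vQ-2B\le t+\xi_v\le vQ+5B.\tag{8}$$

*Step 3: Reading the offsets.* For each inner vertex $v$ and each $z\in X_v$, consider the three points

$$3(vQ+jB+z),\qquad j=0,1,2.$$

All these points are distinct. By (8), the $j$th is $k_t$ with $t=vQ+jB+z-\xi_v$.

If $z\ne\xi_v$, then $0<|z-\xi_v|<B$, and so $\lambda(t)=\lambda(|z-\xi_v|)<B$. By (7) and (8), the three points have the same value $s_k=6\lambda(|z-\xi_v|)$.

If $z=\xi_v$, then $\lambda(t)$ equals $\lambda(v)Q$, $B$ and $2B$, respectively. By (7) and (8), the three values of $s_k$ are

$$48\lambda(v)B+3(\xi_{v^+}-\xi_{v^-}),\qquad 6B,\qquad 12B.$$

Let $M=4mBY$. Define a vector $g$ whose entries at these three points are $g',g'',g'''$, where

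$$g'=2By_v(z),\qquad g'''=\varphi_v(z)-M-(16\lambda(v)-2)By_v(z),\qquad g''=-g'-g'''.$$

All other entries of $g$ are 0. The three entries sum to zero, so their contributions cancel unless $z=\xi_v$. Consequently every regular policy satisfies

$$\sum_kg_ks_k(T)=6B\sum_{v:\ \xi_v\in X_v}\bigl[y_v(\xi_v)(\xi_{v^+}-\xi_{v^-})+\varphi_v(\xi_v)-M\bigr].\tag{9}$$

Apart from $M$, each bracket is at most $2BY$ in absolute value. By the choice of $M$, a regular policy minimizing (9) has $\xi_v\in X_v$ for every inner $v$. For such offsets, (9) equals $6B(\Phi(\xi)-(m-1)M)$.

*Step 4: The prices.* Let $A=1+2N^2\max_k|g_k|$, and put

$$c_k=\begin{cases}(3N+2)A+g_k&\text{if $k$ is interior},\\(3N+1)A+g_k&\text{otherwise.}\end{cases}$$

The prices lie strictly between $3NA$ and $(3N+3)A$, so they are admissible. By Step 1, the terms containing $A$ contribute the same amount to every regular policy, and at least $A$ more to every other policy. Since $|\sum_kg_ks_k|<A/2$, every optimal policy is regular. The lemma now follows from (9), with $\alpha=6B$. □

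**Proof of Theorem 2.4.** We treat the models in turn.

*Case (a).* Give the inner vertices of $\Sigma$ signs $\epsilon_v=\pm1$ that alternate along each of the three rail paths. Read a content as an integer in base $n$, and encode the label of $v$ injectively by

$$\xi_v=2n\epsilon_v\gamma_v+\tau_v.$$

Then $|\xi_v|<R=2n^{r+1}$. On every rail edge $e=(u,v)$ insert one more vertex, whose variable $\xi_e$ ranges over the multiples of $2n$ in $(-R,R)$. Define

$$\Phi_1=\sum_{\text{rail edges }e=(u,v)}\bigl[(\xi_v-\xi_e)^2-\tau_v^2+(\xi_u+\xi_e)^2-\tau_u^2\bigr].$$

The mixed terms are $-2\xi_e(\xi_v-\xi_u)$, so $\Phi_1$ is a price form. For $\tau\in[n]$ and any integer $j\ne0$ we have $(\tau+2nj)^2>\tau^2$. Thus each bracket is nonnegative, and it vanishes exactly when

$$\xi_e=2n\epsilon_v\gamma_v=-2n\epsilon_u\gamma_u.$$

Hence $\Phi_1=0$ exactly when (L1) holds and the variables $\xi_e$ take these values.

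For a ladder and an index $t\le r$, let $\eta_u$ be the $t$th coordinate of $\gamma_u$, and put

$$\psi=\eta_{u_{2t}}^2+\tau_{v_{2t-1}}^2-2\sum_{j=2t-1}^{2t}\bigl[\eta_{u_j}(\xi_{v_j}-\xi_{u_{j-1}})+\eta_{u_{j-1}}\xi_{u_{j-1}}\bigr].$$

This is a price form, because $u_j$ was inserted on $(u_{j-1},v_j)$. Suppose that $\Phi_1=0$. Then all the $\eta_{u_j}$ have a common value $\eta$, and the alternating signs give $\xi_{v_{2t-1}}+\xi_{v_{2t}}=\tau_{v_{2t-1}}$. Therefore

$$\psi=(\eta-\tau_{v_{2t-1}})^2.$$

Let $\Phi_2$ be the sum of all the functions $\psi$. Where $\Phi_1=0$, it is nonnegative and vanishes exactly when (L2) holds.

Finally let $\Phi_3=\sum_vw_v$, as in Lemma 4.1. The lexicographic sum $\Phi$ of $\Phi_1,\Phi_2,\Phi_3$ is a price form with minimum $\min w$. The consistent labeling of $x$ gives a point $\xi^x$, independent of $w$, with $\Phi(\xi^x)=w(x)$. Apply Lemma 4.2 and take $T_x=T(\xi^x)$.

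*Case (b).* Write a point of $[n]^{4r}$ as $(x,d)$, where $x\in[n]^{3r}$ and $d$ is read as an integer in $[n^r]$. For each $d$, Lemma 4.1 gives functions $w_v^d$ whose sum on the labeling of $x$ is $w(x,d)$. The terms involving $d$ are simply added at $o_1$, $o_2$ and $o_3$.

Number the vertices of $\Sigma$ as $0,\dots,m$ from left to right. Number its edges $1,\dots,E$ so that parents precede their children. The condition on an edge requires that a function of its left label equal a function of its right label, with values in $[n^r]$. On edges with no condition, take both functions to be 0. Code each value by its binary expansion followed by the complement of that expansion. All codewords then have the same length $\kappa-1=O(\log n)$, and equally many zeros and ones. Put $L_0=E\kappa$.

*Step 1: The tree of a labeling.* For each $x$ we define a binary tree $U_x$. The left child of its root is a leaf, the *sentinel*. Each edge $e$ of $\Sigma$ is represented by a downward path, and the path of edge 1 begins at the right child of the root.

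- If $e$ is closed, its path ends at depth $e\kappa$. The two children of its last node begin the paths of the two children of $e$, in order.
- If $e$ is open, its path ends at depth $L_0$ in a leaf, called a *terminal*.

Every node of a path except the first has a leaf as its sibling. In particular, the path of $e$ has such a leaf at each of its *data depths* $(e-1)\kappa+2,\dots,e\kappa$. At a data depth, put the leaf on the left if the corresponding bit of the codeword of $e$ is 1, and on the right otherwise. At all other depths put it on the left. A leaf on the left is *owned* by the left endpoint of $e$, and a leaf on the right by its right endpoint.

From left to right, the leaves of $U_x$ are the sentinel, the leaves owned by 0, a terminal, the leaves owned by 1, a terminal, and so on, ending with the leaves owned by $m$.

The sequence of depths of the leaves owned by $v$ depends only on the label of $v$. Call it the *pattern* of that label. Every label occurs in some consistent labeling, and so has a pattern. Since the codewords are balanced, all patterns of $v$ have the same positive length, which is $O(\log n)$.

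*Step 2: The locations.* *List* $v$ contains, for each label of $v$, a *block* with one location for each entry of its pattern. Consecutive blocks are separated by one additional location. Let $2^h$ be the least power of 2 exceeding the total length of the lists. A *pad* is a run of $2^h$ locations. The *main* locations are, in order,

$$\text{sentinel, list }0,\ \text{pad, list }1,\ \text{pad},\ \dots,\ \text{pad, list }m.$$

Let $N'$ be their number, and put $\Lambda=L_0+h+1+\lceil\log_2N'\rceil$. To their left place $n^r\Lambda$ *free* locations. Thus $N=O(n^{r+1}\log n)$.

For $d\in[n^r]$ put $\mu_d=(d+1)\Lambda$. The *allowed depths in window $d$* are:

- $\mu_d+1$ for the sentinel;
- $\mu_d+L_0+h$ or $\mu_d+L_0+h+1$ for any other main location, which is then called *passive*;
- $\mu_d$ plus its pattern entry for a location in a block, which is then called *active*.

An allowed depth of location $i$ determines its window $d_i$, and whether it is active or passive. At any other depth we put $d_i=0$ and regard the location as neither. Define

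$$\begin{aligned}
\Psi_1&=\text{the number of main locations whose depth is not allowed},\\
\Psi_2&=\textstyle\sum_{i\text{ main}}(d_{\text{sentinel}}-d_i),\\
\Psi_3&=\text{the number of passive locations}.
\end{aligned}$$

Let $\Psi_4$ be the sum, over the blocks whose first location $i$ is active, of $w_v^{d_i}$ at the label of the block, where $v$ is the block's list. Each $\Psi_j$ has the form $\sum_iC_{l_i,i}$. We take their lexicographic sum as the cost.

*Step 3: The policies $T_{(x,d)}$.* In each list select the block given by the labeling of $x$. Lists 0 and $m$ consist of their selected blocks alone. Between two consecutive selected blocks there are at least $2^h$ and fewer than $2^{h+1}$ locations. Arrange them in a tree with leaf depths $h$ and $h+1$, and attach it at the corresponding terminal of $U_x$.

Place the resulting tree at depth $\mu_d$ on the rightmost path of the policy. Distribute the free locations among the $\mu_d\le n^r\Lambda$ subtrees to the left of this path.

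This policy does not depend on $w$. It has

$$(\Psi_1,\Psi_2,\Psi_3,\Psi_4)=(0,0,\nu,w(x,d)),$$

where $\nu$ is independent of $x$ and $d$.

*Step 4: No policy is better.* Consider any policy with $\Psi_1=0$, and let $d$ be the window of the sentinel. Represent the root by $[0,2^{\mu_d}]$, and the children of each node by the two halves of its segment. A leaf of depth $l$ then has length $2^{\mu_d-l}$, and its endpoints are multiples of that length. The sentinel has length $1/2$, and the main locations extend from it to the right end. Hence

$$\text{the total length of the main locations is a multiple of }1/2.\tag{10}$$

Main locations in windows up to $d$ have lengths that are multiples of $2^{-(L_0+h+1)}$. Those in later windows have total length at most $N'2^{-\Lambda-1}<2^{-(L_0+h+1)}$. By (10), there are none in later windows. Thus $\Psi_2\ge0$, with equality only if all main locations lie in window $d$. Assume this from now on.

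Both endpoints of a maximal run of passive locations are multiples of $2^{-L_0}$. Each passive location has length at most $2^{-L_0-h}$, so the run contains at least $2^h$ locations. No list is that long. The active locations of a list are therefore consecutive, and so lie in a single block. It follows that $\Psi_3\ge\nu$, with equality only if one entire block of each list is active.

Assume equality again. The active blocks then define a labeling. There are exactly $m$ passive runs. Each has fewer than $2^{h+1}$ locations, and hence has length exactly $2^{-L_0}$, the length of a terminal.

For a data depth $l$, let $\delta_l$ and $\delta_l'$ be the bits prescribed by the left and right labels of its edge. These two labels contribute $\delta_l+1-\delta'_l$ active locations for that edge and depth, where each tree $U_x$ has one leaf. All other contributions are as in $U_x$, whose leaves have total length 1. The main locations therefore have total length

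$$1+\sum_l(\delta_l-\delta'_l)2^{-l}.$$

The data depths are distinct and at least 2, so the sum has absolute value less than $1/2$. By (10) it is zero. Uniqueness of finite binary expansions gives $\delta_l=\delta'_l$ for every $l$. The labeling is thus consistent, and $\Psi_4=w(x,d)$ for some $x$.

This proves the embedding property, with $\alpha=1$. Each entry of the cost table is bounded by $WN^{O(1)}$ and takes $O(1)$ operations to compute.

*Cases (c) and (d).* For (d), start with the embedding of case (b) and put $L=N-1$. For (c), repeat that construction for a weighting of $[n]^{3r}$, with no free locations and a single window with $\mu_0=0$. The same proof applies, and the policies $T_x$ have height at most $L_0+h+1=O(\log N)$. Choose $K$ so that $L=\lceil K\log_2N\rceil$ is at least this bound.

In both cases let $A=1+4\max|C_{li}|$, and replace $C_{li}$, for $l\le L$, by

$$C_{li}+A\,(2^L-2^{L-l}).$$

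The new costs are positive, strictly increasing and strictly concave in $l$. Every policy satisfies $\sum_i2^{-l_i}=1$. Hence the cost of every policy of height at most $L$ increases by the same amount $A2^L(N-1)$, and the embedding property is preserved. In case (c) we have $2^L=N^{O(1)}$, so the numbers remain bounded by $WN^{O(1)}$. □
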